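# Reconstructing Test Labels from Short Predictions: A Dichotomy for Analytic Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** One loss score, evaluated at a suitable real prediction vector, can reveal all $N$ labels of a hidden dataset. We study how far the predictions in such an attack can be shortened. For analytic binary losses, the answer depends on whether the difference between the losses for the two labels is a polynomial. If it is, each prediction needs $\Theta(N)$ bits, and we find the exact constant for randomized attacks. If it is not, $(2+o(1))\log_2 N$ bits suffice for infinitely many $N$, which is optimal up to a factor of two. When this difference also satisfies a linear differential equation with polynomial coefficients, the bound holds for all large $N$ and tolerates noise $2^{-N^{1+o(1)}}$. For example, the norm-like divergence of order $\alpha$ needs linearly many bits for integer $\alpha$ and logarithmically many for every other $\alpha$. Two Bregman losses show that neither "analytic" nor "infinitely many" can be removed from the general theorem.

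## 1 Introduction

Suppose a curator holds $N$ private binary labels and reports the loss of any prediction vector that a modeler submits. Aggarwal, Kasiviswanathan, Xu, Feyisetan and Teissier [1] showed that one report can determine every label. Their attacks cover cross-entropy and several other Bregman losses, including the Itakura–Saito, squared Euclidean and norm-like divergences. The predictions they use are real numbers, and they point to finite precision as an obstacle.

Now suppose that the curator accepts only predictions with $\phi$ binary digits. Two datapoints with equal predictions cannot be told apart, so the modeler needs $\phi>\log_2N$. For cross-entropy, unique factorization allows an attack using fractions with $O(\log N)$-bit numerators and denominators [2]. Other losses have no comparable arithmetic, and a curator might hope to choose one whose scores collide unless the predictions are very long. We show that, among analytic losses, only polynomial ones give this protection for all large $N$.

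**Overview of Our Results and Techniques.** Let $g(x)$ be the loss of prediction $x$ on label $1$ minus its loss on label $0$. Let $b_g(N)$ be the number of bits per prediction needed for one exact score to determine every labeling. For the binary losses in [1], our results are as follows.

| Loss | $g(x)$ | $b_g(N)$ |
|---|---|---|
| Squared Euclidean | $1-2x$ | $\Theta(N)$ |
| Sigmoid cross-entropy | $-x$ | $\Theta(N)$ |
| Norm-like, integer $\alpha\ge2$ | $\alpha\big((1-x)^{\alpha-1}-x^{\alpha-1}\big)$ | $\Theta(N)$ |
| Norm-like, any other real $\alpha>2$ | the same | $\Theta(\log N)$ |
| Itakura–Saito | $\frac1x-\frac1{1-x}+\ln\frac{x}{1-x}$ | $\Theta(\log N)$ |
| Cross-entropy | $\ln\frac{1-x}{x}$ | $\Theta(\log N)$ |

The polynomial case (Theorem 1) follows from counting scores and from Vinogradov's mean value theorem. Our main result is the non-polynomial case (Theorem 2). A generic $g$ has rationally independent values and is easy to attack. The difficulty is to handle *every* $g$, with no knowledge of the additive relations among its values.

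We do so by finding integer combinations of these values that have small coefficients and lie at many different orders of magnitude. The combinations are finite differences of very high order. We design about $n$ differences of order about $n$ that fit on a grid of $n^{2+\varepsilon}$ points. Applied to $g$ at a suitable point, they form an approximate geometric progression.

**Defenses.** Rounding the predictions protects a polynomial loss against complete recovery from few queries. With $O(\log N)$-bit predictions, even an adaptive attacker needs $\Omega(N/\log N)$ exact scores, which matches the query count of the polynomial-time attack in [1]. We also construct an arbitrarily small $C^\infty$ perturbation of cross-entropy for which single-query inference needs almost linear precision (Theorem 3). These guarantees concern recovery of the whole labeling and do not protect individual labels.

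**Related Work.** Label inference from cross-entropy was introduced by Whitehill [3] and developed in [2]. We take the model and the notion of codomain separability from [1].

The closest mathematical results concern sums of values of convex functions. Hanson, Roche-Newton and Rudnev [4] and Bradshaw, Hanson and Rudnev [5] show that higher convexity forces larger sumsets and fewer additive coincidences. They spend about $2^k$ summands to exploit $k$ derivatives. We need $k$ larger than $N$, and spend only $\exp(O(\ln^5k))$ summands. Harrison [6] determines the asymptotic size of the $k$-fold sumsets of irrational powers for fixed $k$, and obtains linear independence for special exponents. Our Corollary 1 treats sums of all lengths at once, for every non-integer exponent.

We use a theorem of Belov and Konyagin [7] on cosine polynomials. Its connection with products $\prod(z^{a}-1)$ is due to Atkinson [8] and Odlyzko [9].

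## 2 Reducing Label Inference to Counting Scales

We consider losses of the form
$$f(\sigma,\theta)=h(\theta)+\frac1N\sum_{i=1}^N\sigma_i\,g(\theta_i),\qquad \sigma\in\{0,1\}^N,\ \theta\in(0,1)^N,$$
where $g:(0,1)\to\mathbb R$ is nonconstant and independent of $N$. This is the linearly-decomposable form of [1], with the averaging factor displayed. We call $g$ the *label gap*. The Bregman loss generated by $F$ has label gap
$$g(x)=\psi(1)-\psi(0)-\psi'(x),\qquad\text{where }\psi(x)=F(x,1-x). \tag{1}$$

The least distance between the scores of distinct labelings is
$$\Lambda_\theta(f)=\frac1N\min_{e\in\{-1,0,1\}^N\setminus\{0\}}\Big|\sum_i e_i\,g(\theta_i)\Big|.$$
An exact score determines every labeling if and only if $\Lambda_\theta(f)>0$. A score with error less than $\tau$ does so if and only if $\Lambda_\theta(f)\ge2\tau$ [1, Proposition 1].

**Definition 1 (Prediction precision).** Write $Q=2^\phi$ and $\Theta_\phi=\{a/Q: a=1,\dots,Q-1\}$. Let $b_g(N)$ be the least $\phi$ such that some $\theta\in\Theta_\phi^N$ has $\Lambda_\theta(f)>0$. Define $b_g(N,\tau)$ in the same way, with the requirement $\Lambda_\theta(f)\ge2\tau$.

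The grids $\Theta_\phi$ are nested. A separating vector has distinct coordinates, so
$$b_g(N)\ge\log_2(N+1). \tag{2}$$
Up to rounding, equality holds for $g(x)=e-1-e^x$, because $e^{1/Q}$ is transcendental.

Our reduction is a robust form of the standard fact that a maximal subset with distinct subset sums spans the whole set with coefficients in $\{-1,0,1\}$. It is proved in Appendix A.

**Lemma 1.** *Let $X\subset(0,1)$ be finite. For $j=1,\dots,s$, let $v_j=\sum_{x\in X}c_{j,x}\,g(x)$, where the $c_{j,x}$ are integers with $\sum_x|c_{j,x}|\le H$. Suppose that $v_1\ne0$ and $|v_{j+1}|\ge2|v_j|$ for all $j<s$. Then for every positive integer $N\le s/\log_2(2sH+1)$, some $\theta\in X^N$ satisfies*
$$\Lambda_\theta(f)\ge\frac{|v_1|}{2sHN}.$$

## 3 Polynomial Losses and Linear Precision

Let $g(x)=\sum_{j=0}^d c_jx^j$ be a real polynomial of degree $d\ge1$. Call $j$ a *pivot* if $c_j$ is not a rational linear combination of $c_{j+1},\dots,c_d$. Let $\kappa$ be the sum of the pivots. Then $d\le\kappa\le d(d+1)/2$, and $\kappa=d$ when the coefficients are rational.

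**Theorem 1.** *Let $g$ be as above. There is a constant $C=C(g)$ such that the following hold.*

1. *An adaptive, randomized attacker who makes $q$ exact queries in $\Theta_\phi^N$ recovers a uniformly random labeling with probability at most $2^{-N}\big((CN)^{d+1}2^{\kappa\phi}\big)^q$.*
2. *Fix $\varepsilon>0$. If $\phi\ge(1+\varepsilon)N/\kappa$, then one uniformly random query in $\Theta_\phi^N$ determines any given labeling with probability $1-o(1)$.*
3. *We have $N/\kappa-O(\log N)\le b_g(N)\le(\log_23+o(1))\,N/\kappa$.*

Thus $N/\kappa$ bits is the sharp threshold for randomized single-query inference. For the norm-like loss of integer order $\alpha$, we have $\kappa=2\lfloor\alpha/2\rfloor-1$. In particular, no alternative to the prediction vectors of [1, Corollary 2] can use $o(N)$ bits per entry for these losses. The proof is in Appendix B.

## 4 Non-Polynomial Losses and Logarithmic Precision

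A function is *D-finite* if it satisfies a nonzero homogeneous linear differential equation with polynomial coefficients. This class contains $x^\alpha$, $\ln x$, $e^x$ and all algebraic functions. It is closed under sums, products and affine changes of variable [10], so it contains every label gap in the table.

**Theorem 2.** *Let $g$ be real-analytic on $(0,1)$ and not a polynomial. Then*
$$\liminf_{N\to\infty}\frac{b_g(N)}{\log_2N}\le2.$$
*If $g$ is also D-finite, then for $\tau_N=\exp(-N\ln^9N)$,*
$$\limsup_{N\to\infty}\frac{b_g(N,\tau_N)}{\log_2N}\le2.$$
*Both bounds hold even if the predictions are confined to an arbitrary fixed neighborhood of $1/2$.*

The noise tolerance is close to best possible. When $g$ is bounded on the allowed predictions, the $2^N$ scores lie in an interval of bounded length, which forces $\tau=O(2^{-N})$. The last sentence of the theorem shows that clipping the predictions does not prevent the attack.

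Taking $g(x)=x^\alpha$ and rescaling the grid gives a statement about integers.

**Corollary 1.** *For every real $\alpha\notin\{0,1,2,\dots\}$, the set $\{1^\alpha,2^\alpha,\dots,M^\alpha\}$ contains at least $M^{1/2-o(1)}$ numbers with distinct subset sums.*

The proof of Theorem 2 has two stages. All missing details are in Appendix C.

### 4.1 Constructing the Difference Operators

Let $T$ be the shift $Tp(y)=p(y+1/Q)$. For $P\in\mathbb Z[z]$, the operator $P(T)$ forms an integer combination of grid values. The sum of the absolute values of its coefficients is denoted by $\|P\|_1$. The usual $k$th difference has $\|(z-1)^k\|_1=2^k$, which is too large for Lemma 1. Unequal step sizes do much better, by the following known consequence of [7].

**Lemma 2.** *For every $k\ge1$ there are integers $a_1,\dots,a_k\in[1,k]$ such that $E_k(z)=\prod_{i=1}^k(z^{a_i}-1)$ satisfies $\|E_k\|_1\le\exp(O(\ln^4(2k)))$.*

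Multiplying a step size by $h$ multiplies the leading term of a finite difference by $h$, but it also disturbs the higher terms. We therefore switch between two lists of multipliers that have equal low-order power sums, as in the Prouhet–Tarry–Escott problem, but different products. Making this switch in blocks of sizes $1,2,4,\dots$ produces a long geometric progression.

**Lemma 3.** *Fix an integer $m\ge2$. There are constants $\lambda>1$ and $C$, depending only on $m$, with the following property. For $\ell\ge1$, put*
$$S=2^\ell,\qquad k=2^{m-1}(S-1),\qquad r=\frac1{2(m+1)S^{1+1/m}}.$$
*There are $P_0,\dots,P_{S-1}\in\mathbb Z[z]$ with $\deg P_j\le CS^2$ and $\|P_j\|_1\le\exp(C\ell^5)$ such that*
$$P_0(e^t)=w\,t^kK(t),\qquad P_j(e^t)=\lambda^jR_j(t)\,P_0(e^t).$$
*Here $w\ge1$. The functions $K$, $1/K$ and $R_j$ are holomorphic in a neighborhood of $|t|\le r$ and equal $1$ at $t=0$. On that disc, $|1/K|\le e^{2k}$ and $|R_j|\le e^4$.*

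### 4.2 Establishing Codomain Separability

The factors $R_j$ contribute errors involving derivatives of $P_0(T)g$. We need a real point where these derivatives are controlled by the value itself. After truncating $g$, the next lemma supplies one.

**Lemma 4.** *Let $G\ne0$ be a real polynomial of degree at most $\nu$, where $\nu\ge1$. Let $\delta>0$ and $L=100\nu/\delta$. There is $y_*\in[-\delta,\delta]$ with $G(y_*)\ne0$ such that*
$$\max\big\{|G^{(q)}(y_*)|,\ |G^{(q)}(0)|\big\}\le L^q\,|G(y_*)|\qquad\text{for all }q\ge0.$$

Fix any $\rho\in(0,1/2)$ such that
$$g(\tfrac12+y)=\sum_{j\ge0}g_jy^j$$
holds with absolute convergence for $|y|\le\rho$. Truncation is harmless when some Taylor coefficient is not overwhelmed by later ones. For $A\ge0$, call $n$ *$A$-visible* if
$$g_n\ne0\qquad\text{and}\qquad |g_j|\rho^j\le n^{An}|g_n|\quad\text{for all }j\ge n.$$

**Proposition 1.** *Fix $\varepsilon\in(0,1)$ and $A\ge0$. Let $n\ge n_0(\varepsilon,A,\rho)$ be $A$-visible, and put $\phi=\lceil(2+\varepsilon)\log_2n\rceil$. For every positive integer $N\le n/\ln^6n$, there is $\theta\in\Theta_\phi^N$, with all entries within $\rho/2$ of $1/2$, such that*
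$$\Lambda_\theta(f)\ge|g_n|\,n^{-5n}.$$

Every non-polynomial analytic function has infinitely many visible indices, and for a D-finite function they occur with bounded gaps. These two facts give the two parts of Theorem 2.

**Multi-Query Attacks.** If $g(1/2)=0$, the modeler can hide all but one block of labels by predicting $1/2$ elsewhere, as in [1]. For non-polynomial D-finite $g$, each query then recovers at least $2^{(1/2-o(1))\phi}$ labels, until none remain. For polynomial $g$, Theorem 1 allows only $\kappa\phi+O(\log N)$ labels per query on average.

## 5 Two Losses That Resist Inference

The qualifications in Theorem 2 are necessary, even for Bregman losses with strongly convex generators.

**Theorem 3.** *Let $\omega:\mathbb N\to[1,\infty)$ tend to infinity, and let $\eta>0$. Each of the following is satisfied by the label gap $g$ of some Bregman loss with a strongly convex generator.*

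1. *The function $g$ is entire and not a polynomial, and $b_g(N)>N/\omega(N)$ for infinitely many $N$.*
2. *The function $g$ is $C^\infty$ on $(0,1)$ and uniformly within $\eta$ of the cross-entropy gap $\ln\frac{1-x}{x}$, and $b_g(N)>N/\omega(N)$ for all large $N$.*

The first loss agrees with a polynomial of low degree on each grid in a sparse sequence. The second is obtained by smoothly rounding the cross-entropy gap on each grid in turn. Appendix D gives the constructions.

**Concluding Remarks.** For D-finite analytic losses, the precision needed for single-query inference is either linear or logarithmic in $N$, with nothing in between. We have not determined whether the constant $2$ in Theorem 2 can be lowered to the constant $1$ in (2), or whether the factor $\log_23$ in Theorem 1 can be removed. Our attacks are asymptotic and information-theoretic: we give no efficient way to find the prediction vector of Theorem 2 or to decode its score. The multiclass case also remains open.

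## A Missing Details from Section 2

**Proof of Lemma 1.** Put $\eta=|v_1|/(2sH)$. Take a longest sequence $\theta_1,\dots,\theta_M$ in $X$, possibly empty, such that $|\sum_i e_ig(\theta_i)|\ge\eta$ for every nonzero $e\in\{-1,0,1\}^M$. Such a sequence has distinct entries, so a longest one exists.

No $x\in X$ can be appended. Hence each $g(x)$ is at distance less than $\eta$ from some $\sum_i e_ig(\theta_i)$ with $e\in\{-1,0,1\}^M$. Every subset sum of $v_1,\dots,v_s$ is therefore at distance less than $sH\eta=|v_1|/2$ from a number $\sum_i m_ig(\theta_i)$, where the $m_i$ are integers with $|m_i|\le sH$.

By induction, $|v_j|-\sum_{i<j}|v_i|\ge|v_1|$ for all $j$. So the sums over distinct subsets are at least $|v_1|$ apart, and they receive distinct vectors $(m_i)$. It follows that $2^s\le(2sH+1)^M$. Thus $M\ge N$, and the first $N$ entries form the required vector. ∎

## B Missing Details from Section 3

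We use Vinogradov's mean value theorem [11] in the following form. For $s=d(d+1)/2$ and every $\epsilon>0$, the system
$$\sum_{i=1}^s a_i^j=\sum_{i=s+1}^{2s}a_i^j\qquad(1\le j\le d)$$
has $O_{d,\epsilon}(X^{s+\epsilon})$ solutions in integers $1\le a_i\le X$. The case $d=1$ is trivial.

**Proof of Theorem 1.** The coefficients at the pivots are linearly independent over $\mathbb Q$. Each $c_i$ is a rational combination of those at pivots $j\ge i$. Hence
$$g=\sum_{j\text{ pivot}}c_jp_j,\qquad p_j\in\mathbb Q[x]\text{ monic of degree }j. \tag{3}$$

*Lower bounds.* Let $D$ be a common denominator of the coefficients of the $p_j$, and fix $\theta\in\Theta_\phi^N$. The sum $\sum_i\sigma_ip_j(\theta_i)$ is a multiple of $1/(DQ^j)$ of size $O(N)$. By (3), the query has at most $(CN)^{d+1}Q^\kappa$ possible scores. This proves the lower bound in part 3.

Once its random choices are fixed, an attacker with $q$ queries has at most $((CN)^{d+1}Q^\kappa)^q$ transcripts. It is correct on at most one labeling per transcript, which proves part 1.

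*Upper bounds.* Let $\theta_i=a_i/Q$, with the $a_i$ independent and uniform in $\{1,\dots,Q-1\}$. For nonzero $e\in\{-1,0,1\}^N$, let $Z_e$ be the event $\sum_ie_ig(\theta_i)=0$. Conditioning on all but one coordinate in the support of $e$ gives $\Pr[Z_e]\le d/(Q-1)$. So the vectors with fewer than $2s$ nonzero entries contribute total probability $O(N^{2s}/Q)$.

Suppose that $e$ has at least $2s$ nonzero entries, and put $M_j=\sum_ie_ia_i^j$. By (3), the event $Z_e$ forces $\sum_ie_ip_j(\theta_i)=0$ for each pivot $j$. For a pivot $j\ge1$, this determines $M_j$ from $M_0,\dots,M_{j-1}$. The value $M_0$ is fixed by $e$, and every other $M_j$ has at most $3NQ^j$ possible values. Thus $Z_e$ confines $(M_1,\dots,M_d)$ to a set of at most $(3N)^dQ^{s-\kappa}$ vectors.

Let $\chi(\beta)=\mathbb E\exp\big(2\pi\mathrm i\sum_{j=1}^d\beta_ja_1^j\big)$. By Fourier inversion, $|\chi|\le1$ and the mean value theorem, each vector has probability at most
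$$\int_{[0,1]^d}|\chi(\beta)|^{2s}\,d\beta=O(Q^{-s+\epsilon}).$$
Therefore $\Pr[Z_e]=O(N^dQ^{-\kappa+\epsilon})$.

For part 2, take a union bound over the $2^N-1$ differences between the given labeling and the others, with $\epsilon$ small in terms of $\varepsilon$. For part 3, take $\phi=\lceil(1+\varepsilon)(\log_23)N/\kappa\rceil$ and a union bound over all $3^N-1$ vectors. In both cases the total probability tends to zero. ∎

## C Missing Details from Section 4

**Proof of Lemma 2.** For $k\le2$, use $(z-1)^k$. For $k\ge3$, Belov and Konyagin [7] prove that there are integers $w_1\ge\dots\ge w_k\ge0$ with sum $k$ such that
$$\sum_{a=1}^kw_a\cos(ax)\ge-C_0\ln^3k\qquad\text{for all real }x,$$
where $C_0$ is absolute. In their notation, this is $K_Z^{\downarrow}(k)\ll\ln^3k$.

Put $E_k(z)=\prod_a(z^a-1)^{w_a}$ and $\beta=1-1/k$. Since
$$|1-\beta e^{\mathrm ix}|^2=(1-\beta)^2+\beta|1-e^{\mathrm ix}|^2\ge\beta|1-e^{\mathrm ix}|^2,$$
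we obtain
$$\ln|E_k(e^{\mathrm ix})|\le\frac k2\ln\frac1\beta-\sum_{q\ge1}\frac{\beta^q}{q}\sum_aw_a\cos(aqx)\le1+C_0\ln^4k.$$
There are at most $k^2+1$ coefficients, and each is bounded by the maximum of $|E_k|$ on the unit circle. ∎

**Proof of Lemma 3.** For $0\le i\le m$, take $\binom mi$ copies of $i+1$. Split these numbers into two multisets $\mathcal A$ and $\mathcal B$ according to the parity of $i$. Each has $2^{m-1}$ elements. An $m$th difference annihilates polynomials of degree less than $m$, so
$$\sum_{h\in\mathcal A}h^q=\sum_{h\in\mathcal B}h^q\qquad(0\le q<m). \tag{4}$$
The $m$th difference of $\ln x$ is nonzero, because its $m$th derivative has constant sign. We may therefore name the multisets so that
$$\lambda=\prod_{h\in\mathcal B}h\Big/\prod_{h\in\mathcal A}h>1.$$

Write $j=\sum_{i<\ell}j_i2^i$ in binary. Let $\mathcal C_0=\mathcal A$ and $\mathcal C_1=\mathcal B$, and define
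$$P_j(z)=\prod_{i=0}^{\ell-1}\ \prod_{h\in\mathcal C_{j_i}}E_{2^i}(z^h).$$
This is a product of exactly $k$ factors $z^c-1$, each with $1\le c\le(m+1)S$. The degree bound follows. The norm bound follows from Lemma 2, since $\|\cdot\|_1$ is submultiplicative.

For $|x|\le1$ we have $|(e^x-1)/x-1|\le e-2$. Hence
$$u(x)=\ln\frac{e^x-1}{x}=\sum_{q\ge1}u_qx^q$$
is holomorphic near this disc and satisfies $|u|\le2$ on it. Cauchy's estimate gives $|u_q|\le2$.

Let $|t|\le r$. Every exponent $c$ above satisfies $|ct|\le\xi$, where $\xi=S^{-1/m}/2$. Writing each factor of $P_0(e^t)$ as $ct\,e^{u(ct)}$ gives the first identity, with $w=\prod c$ and $K(t)=\exp\sum u(ct)$. In particular, $|1/K|\le e^{2k}$.

The quotient $P_j(e^t)/P_0(e^t)$ is a product of exactly $\sum_ij_i2^i=j$ expressions
$$\frac{\prod_{h\in\mathcal B}(e^{aht}-1)}{\prod_{h\in\mathcal A}(e^{aht}-1)}=\lambda\exp\Big(\sum_{h\in\mathcal B}u(aht)-\sum_{h\in\mathcal A}u(aht)\Big),\qquad 1\le a\le S.$$
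By (4), the terms of degree less than $m$ in the exponent cancel. Its modulus is therefore at most
$$2^m\sum_{q\ge m}2\xi^q\le2^{m+2}\xi^m=4/S.$$
Since $j<S$, the product is $\lambda^jR_j(t)$ with $R_j(0)=1$ and $|R_j|\le e^4$. ∎

**Proof of Lemma 4.** By rescaling, assume $\delta=1$. Put $W(y)=G(y)(1-y^2)^\nu$. Let $y_*$ maximize $|W|$ on $[-1,1]$, and let $M>0$ be the maximum.

Put $\mu=\max_{|y|\le1/2}|G(y)|$. Chebyshev's growth inequality gives $|G|\le4^\nu\mu$ on $[-1,1]$. Thus
$$(3/4)^\nu\mu\le M\le4^\nu\mu\,(1-y_*^2)^\nu,$$
and so $|y_*|\le\sqrt{13}/4$.

Let $y\in\{0,y_*\}$. On the complex disc $|z-y|\le1/20$ we have $|z|<1$ and $|1-z^2|\ge1/11$. On this disc, the derivatives of $\arccos z$ and $\ln(1-z^2)$ therefore have modulus at most $4$ and $22$, respectively.

The trigonometric polynomial $W(\cos\zeta)$ has degree at most $3\nu$, so Bernstein's growth lemma gives $|W(\cos\zeta)|\le Me^{3\nu|\operatorname{Im}\zeta|}$. Hence $|W(z)|\le Me^{12\nu|z-y|}$ on the disc, and
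$$|G(z)|\le M(1-y^2)^{-\nu}e^{34\nu|z-y|}\le|G(y_*)|\,e^{34\nu|z-y|}.$$
This proves the case $q=0$. For $1\le q\le\nu$, Cauchy's estimate with radius $q/(34\nu)$ gives
$$|G^{(q)}(y)|\le q!\,(34e\nu/q)^q\,|G(y_*)|\le(100\nu)^q|G(y_*)|.$$
All higher derivatives vanish. ∎

**Proof of Proposition 1.** Asymptotic notation refers to $n\to\infty$, with constants depending only on $\varepsilon$, $A$ and $\rho$.

*Parameters.* Fix an integer $m>1/\varepsilon$. Apply Lemma 3 with the largest $\ell$ for which $k\le n$. Then $2^{-m}n<S\le n$, and all the $P_j$ have norm at most $H=\exp(O(\ln^5n))$. Put
$$\nu=\lceil n\ln^2n\rceil,\qquad\delta=\rho/4,\qquad L=100\nu/\delta,\qquad\gamma=\frac{L}{Qr}.$$
Since $n^{2+\varepsilon}\le Q\le2n^{2+\varepsilon}$, we have $\gamma=O(n^{1/m-\varepsilon}\ln^2n)=o(1)$. In particular, $\gamma\le1/2$ and $L\le Q$ for large $n$.

*Operators on polynomials.* Let $\partial=Q^{-1}\,d/dy$. Any power series $\Psi$ defines an operator $\Psi(\partial)$ on polynomials, because only finitely many terms act. Products of series correspond to compositions, and $T=e^{\partial}$.

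Suppose that $\Psi$ is holomorphic with $|\Psi|\le B$ on $|t|\le r$. Suppose also that a polynomial $U$ satisfies $|U^{(q)}(y)|\le L^qM$ for all $q\ge0$. Cauchy's estimate for the coefficients of $\Psi$ gives
$$|\Psi(\partial)U(y)-\Psi(0)U(y)|\le BM\sum_{q\ge1}\gamma^q\le2\gamma BM. \tag{5}$$

*Choosing the point.* Let $p(y)=\sum_{j\le\nu}g_jy^j$ and
$$G=P_0(T)p=wQ^{-k}K(\partial)\,p^{(k)}.$$
The operator $K(\partial)$ is invertible and $\deg p\ge n\ge k$, so $G\ne0$. Take $y_*$ from Lemma 4 and put $\Gamma=|G(y_*)|$.

To bound $\Gamma$ from below, write
$$p^{(n)}=w^{-1}Q^k\,(1/K)(\partial)\,G^{(n-k)}.$$
Apply (5) at $y=0$, with $U=G^{(n-k)}$, $M=L^{n-k}\Gamma$ and $B=e^{2k}$. For large $n$ this gives
$$|g_n|\le|p^{(n)}(0)|\le Q^k(1+e^{2k})L^{n-k}\Gamma\le2e^{2n}Q^n\Gamma\le n^{4n}\Gamma. \tag{6}$$

*The geometric progression.* Choose $\beta\in[0,1)$ so that $y_0=y_*+\beta/Q$ is a multiple of $1/Q$. By Lemma 3,
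$$P_j(T)p(y_0)=\lambda^j\,\big(e^{\beta\partial}R_j(\partial)G\big)(y_*).$$
The function $e^{\beta t}R_j(t)$ equals $1$ at zero and is bounded by $e^5$ on $|t|\le r$. So (5) gives
$$\big|P_j(T)p(y_0)-\lambda^jG(y_*)\big|\le2e^5\gamma\,\lambda^j\Gamma. \tag{7}$$

*Removing the truncation.* Write $P_j(z)=\sum_ac_{j,a}z^a$, and set
$$v_j=\sum_ac_{j,a}\,g\big(\tfrac12+y_0+a/Q\big).$$
Since $\deg P_j=O(n^2)=o(Q)$, every argument lies within $\rho/2$ of $1/2$ and belongs to $\Theta_\phi$. For $|y|\le\rho/2$, visibility and (6) give
$$|g(\tfrac12+y)-p(y)|\le\sum_{i>\nu}|g_i|\rho^i2^{-i}\le n^{An}|g_n|2^{-\nu}\le n^{(A+4)n}2^{-\nu}\Gamma.$$
By the choice of $\nu$, this is $o(\Gamma/H)$. Together with (7), it follows that
$$v_j=(1+o(1))\,\lambda^jG(y_*)\qquad\text{uniformly for }0\le j<S.$$

*Extracting the predictions.* Fix an integer $D$ with $\lambda^D\ge4$. For large $n$, each term of $v_0,v_D,v_{2D},\dots$ is at least twice the previous one in absolute value, and $|v_0|\ge\Gamma/2$. There are $s=\lceil S/D\rceil=\Theta(n)$ terms, so
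$$\frac{s}{\log_2(2sH+1)}=\Omega(n/\ln^5n)\ge N.$$
Lemma 1 and (6) now give a vector $\theta$ with
$$\Lambda_\theta(f)\ge\frac{\Gamma}{4sHN}\ge|g_n|\,n^{-5n}.\qquad∎$$

**Proof of Theorem 2.** Choose $\rho$ small enough for the prescribed neighborhood. The sequence $|g_j|\rho^j$ tends to zero. It has infinitely many nonzero terms, since $g$ is analytic on $(0,1)$ and not a polynomial. Each tail of the sequence thus attains a positive maximum, and an index attaining it is $0$-visible.

Apply Proposition 1 to these indices, with $N=\lfloor n/\ln^6n\rfloor$. As $\log N\sim\log n$, we obtain $\liminf b_g(N)/\log_2N\le2+\varepsilon$ for every $\varepsilon\in(0,1)$. This proves the first claim.

Now let $g$ be D-finite. Its Taylor coefficients satisfy a recurrence
$$\sum_{i=0}^{R}\pi_i(n)\,g_{n+i}=0$$
for all large $n$, where the $\pi_i$ are polynomials and not all zero [10]. After shifting the index we may assume $\pi_0\ne0$. Since $g$ is not a polynomial, $R\ge1$.

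Put $\mu_n=\max_{0\le i<R}|g_{n+i}|$. Solving the recurrence for $g_n$ gives $\mu_n\le n^B\mu_{n+1}$ for some constant $B\ge0$ and all large $n$. Iterating from a large index with $\mu_n>0$ gives $\mu_n\ge n^{-(B+1)n}$ for all large $n$. Hence every sufficiently late block of $R$ consecutive integers contains an $n$ with
$$|g_n|\ge n^{-(B+1)n}.$$
Because $|g_j|\rho^j$ is bounded, all large such $n$ are $(B+2)$-visible.

Given a large $N$, choose such an index $n=N\ln^7N+O(1)$. Then $N\le n/\ln^6n$. Proposition 1 gives a vector of precision $(2+\varepsilon+o(1))\log_2N$ with
$$\Lambda_\theta(f)\ge n^{-(B+6)n}=\exp(-O(N\ln^8N))\ge2\tau_N.$$
Since $\varepsilon$ is arbitrary, the second claim follows. ∎

## D Missing Details from Section 5

**Proof of Theorem 3.** Decreasing $\omega$ only strengthens the claims, so assume that it is nondecreasing and $\omega(N)\le\sqrt N$.

Both constructions give an integrable $g$ with $g'\le-1$ and $g(1-x)=-g(x)$. For such a function, $\psi(x)=-\int_0^xg$ is strongly convex and vanishes at $0$ and $1$. By (1), the strongly convex generator $F(x,y)=(\psi(x)+\psi(1-y))/2$ has label gap $g$.

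*Part 1.* We use the classical device, going back to Weierstrass and Stäckel, of adding tiny polynomials that vanish on growing finite sets. Start with $p_1(x)=1-2x$. Given $p_i$, choose $N_i$ so large that $\phi_i=\lceil N_i/\omega(N_i)\rceil$ exceeds all earlier $\phi_j$ and satisfies
$$2^{\phi_i}-1>\deg p_i,\qquad b_{p_i}(N_i)>\phi_i.$$
This is possible by Theorem 1. Put
$$\Pi_i(x)=\prod_{y\in\Theta_{\phi_i}}(x-y),\qquad p_{i+1}=p_i+\epsilon_i\Pi_i.$$
Choose $\epsilon_i>0$ so small that $|\epsilon_i\Pi_i|$ and $|\epsilon_i\Pi_i'|$ are at most $2^{-i}$ on the complex disc $|x|\le i$.

The limit $g=\lim p_i$ is entire, and $g'\le-1$ on $[0,1]$. Each $\Pi_i$ has an odd number of roots, placed symmetrically about $1/2$, so $g(1-x)=-g(x)$. The grids are nested, so $g=p_i$ on $\Theta_{\phi_i}$. Hence $b_g(N_i)>\phi_i\ge N_i/\omega(N_i)$.

If $g$ were a polynomial, then for all large $i$ the difference $g-p_i$ would have more roots than its degree. This would give $p_i=g=p_{i+1}$, a contradiction.

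*Part 2.* Assume $\eta\le1$. Fix an even $C^\infty$ function $\chi$ supported in $[-1/2,1/2]$, with $\chi(0)=1$. For a large integer $D$, put
$$D_\phi=D+\phi\big(2+\lfloor\sqrt{\omega(\phi)}\rfloor\big).$$
Start with $G_0(x)=\ln\frac{1-x}{x}$ and $\Theta_0=\emptyset$. For each $y\in\Theta_\phi\setminus\Theta_{\phi-1}$, let $\epsilon_y$ be the correction that rounds $G_{\phi-1}(y)$ toward zero to a multiple of $2^{-D_\phi}$. Define
$$G_\phi(x)=G_{\phi-1}(x)+\sum_{y\in\Theta_\phi\setminus\Theta_{\phi-1}}\epsilon_y\,\chi\big(2^\phi(x-y)\big).$$

The summands have disjoint supports, and each vanishes at every point of $\Theta_\phi$ except its center. The $q$th derivative of $G_\phi-G_{\phi-1}$ is bounded by $\|\chi^{(q)}\|_\infty2^{q\phi-D_\phi}$. This is summable over $\phi$ for every $q$, so $g=\lim G_\phi$ is $C^\infty$.

For large $D$, both $|g-G_0|$ and $|g'-G_0'|$ are at most $\eta$. Since $G_0'\le-4$, we get $g'\le-3$. Rounding toward zero is an odd map and $\chi$ is even, so the symmetry $g(1-x)=-g(x)$ is preserved.

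On $\Theta_\phi$, every value of $g$ is a multiple of $2^{-D_\phi}$ of absolute value at most $\phi+1$. A query in $\Theta_\phi^N$ therefore has at most $2N(\phi+1)2^{D_\phi}+1$ possible scores. If $\phi\le N/\omega(N)$, then
$$D_\phi\le D+\frac{N\big(2+\sqrt{\omega(N)}\big)}{\omega(N)}=o(N).$$
For large $N$ there are then fewer than $2^N$ scores, so $b_g(N)>N/\omega(N)$. ∎
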